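# Optimal Model Averaging for Varying-Coefficient Partially Linear Models with Missing Responses When the Selection Probability Is Not Bounded Away from Zero

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the averaging of $M$ varying-coefficient partially linear models when responses are missing at random and the selection probabilities may be arbitrarily small. Let $N(x)$ be, up to constants, the size of the largest group of units from which at most $x$ responses are expected. For independent observations with bounded fourth moments and a full model of rank at most $n/2$, we bound the excess loss over the best weight vector in finite samples. Apart from explicit terms and factors due to leverage and to estimation of the selection probabilities, the bound is $MN(1)$ for the HRC$_p$ criterion of Zeng, Cheng and Hu, and $N(M)$ for a new tapered criterion. Their optimality theorem follows as a special case, without its condition on the number of models. For any selection probabilities and any even $M$ with $M^2N(M)=o(n)$, no weight choice improves on the order $N(M)$ in the worst case. For polynomially small selection probabilities and slowly diverging $M$, we give an example in which the tapered criterion is asymptotically optimal and the original one is not.

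**Keywords:** model averaging; asymptotic optimality; HRC$_p$; missing data; weak overlap; minimax lower bound

**MSC:** 62D10; 62G08; 62G20

## 1. Introduction

A model averaging estimator is called asymptotically optimal if the ratio of its loss to that of the best weighted average of the candidate fits tends to one. For complete data, this property was established for the Mallows criterion in [1,2] and for the heteroscedasticity-robust $C_p$ (HRC$_p$) criterion in [3]. Reference [4] gave alternative conditions, and References [5,6] obtained oracle inequalities. The sharpest general result known to us is in [7]. With i.i.d. sub-Gaussian errors of known variance, Mallows averaging of $M$ affine estimators has an unnormalized excess loss of order $M$, and this order is minimax for $M\le n^{1/2}$.

Reference [8] treated the varying-coefficient partially linear model (VCPLM) with complete data. For responses missing at random (MAR), optimality has been proved in linear models [9,10], in partially linear models [11] and, by Zeng, Cheng and Hu [12], in the VCPLM. The last work, which is our starting point, applies HRC$_p$ to inverse probability weighted (IPW) responses.

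To our knowledge, the existing optimality theorems for missing responses keep the selection probability away from zero. The analogous assumption of a bounded density ratio is made in recent work on covariate shift [13]. This restriction fails for a logistic selection model with normal covariates, which is the simulation design of [12] itself. Without it, IPW responses may have infinite variance [14,15], so the complete-data theory does not transfer. Trimming and truncation are familiar remedies in treatment effect estimation [16,17] and in reweighted kernel regression [18]. Those results do not determine the cost of choosing averaging weights.

This paper expresses that cost through one function $N(x)$ of the selection probabilities. Theorem 1 gives oracle inequalities with no lower bound on these probabilities, both for the criterion of [12] and for a tapered version. Corollary 1 turns them into a condition on the oracle risk and contains Theorem 1 of [12]. Theorem 2 shows, for stated ranges of $M$, that the leading term for the tapered criterion cannot be improved by any weight choice, and that the original criterion can be worse by an unbounded factor.

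Section 2 presents the estimators and the upper bounds, Section 3 gives the lower bounds, and Section 4 concludes. All proofs are in Appendix A.

## 2. Model Averaging Estimation

### 2.1. Model and Estimators

Consider the VCPLM

$$y_i=\mu_i+\epsilon_i=X_i'\beta+Z_i'\alpha(u_i)+\epsilon_i,\qquad E\epsilon_i=0,\qquad i=1,\dots,n. \tag{1}$$

We condition on the covariates throughout and allow unequal error variances. Let $\delta_i$ indicate that $y_i$ is observed, and let $\pi_i=\Pr(\delta_i=1)\in(0,1]$. Given any positive estimates $\hat\pi_i$, possibly computed from the same data, put

$$H_i=\delta_iy_i/\pi_i,\qquad \hat H_i=\delta_iy_i/\hat\pi_i,\qquad r=\max_i|\log(\hat\pi_i/\pi_i)|.$$

As in [12], the $m$th candidate model assigns some covariates to the linear part and some to the varying-coefficient part, approximates the coefficient functions by B-splines, and is fitted to $\hat H$ by least squares. Its fit is $P_{(m)}\hat H$, where $P_{(m)}$ is an orthogonal projection determined by the covariates. The models need not be nested. Let $P_*$, of rank $l$, be the projection for the full model containing all candidate regressors, and write $b_*=(I-P_*)\mu$.

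For $w\in\mathcal W=\{w\in[0,1]^M:\sum_mw_m=1\}$, define

$$P(w)=\sum_{m=1}^Mw_mP_{(m)},\qquad L(w)=\|P(w)\hat H-\mu\|^2,\qquad L_{\min}=\min_{w\in\mathcal W}L(w).$$

Note that $L_{\min}\ge\|b_*\|^2$. A weight choice $\check w$ is *asymptotically optimal* if $L(\check w)/L_{\min}\to1$ in probability. This is the property in Theorem 1 of [12].

### 2.2. Weight Choice Criteria and Asymptotic Optimality

For $1\le x\le n$, define $\tau(x)$ and $N(x)$ by

$$\sum_{i=1}^n\{\tau(x)-\pi_i\}_+=x,\qquad N(x)=\frac{x}{\tau(x)}=\sum_{i=1}^n\Big\{1-\frac{\pi_i}{\tau(x)}\Big\}_+. \tag{2}$$

By Lemma A1, $N(x)$ is within a factor of two of the largest number of units whose selection probabilities sum to at most $x$. Moreover, $N(x)\le xN(1)$. If the $\pi_i$ are bounded away from zero, then $N(x)\asymp x$. If $\pi_i=(i/n)^{1/\gamma}$ for a fixed $\gamma>0$, then

$$N(x)\asymp x^{\gamma/(1+\gamma)}n^{1/(1+\gamma)}. \tag{3}$$

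Let $h=\max_{m,i}P_{(m),ii}$ and $h_*=\max_iP_{*,ii}$. We use the leverage index and effective dimension

$$\lambda=\min\{h_*,\ h^{2/3}+l/n\},\qquad D=\min(M,l)+\lambda l.$$

Both can be computed from the design.

For multipliers $\hat a_i\in[0,1]$, put $\tilde H_i=\hat a_i\hat H_i$ and $\kappa=n/(n-l)$, and consider

$$\mathcal C(w)=\|\tilde H-P(w)\hat H\|^2+2\kappa\sum_{i=1}^n\hat a_iP_{ii}(w)\{\hat H_i-(P_*\tilde H)_i\}^2. \tag{4}$$

With $\hat a_i\equiv1$, this is the feasible HRC$_p$ criterion of [12]. Let $\hat w$ be any minimizer of it over $\mathcal W$.

The *tapered criterion* is (4) with

$$\hat a_i=\phi(\hat\pi_i/\hat\tau),\qquad \phi(t)=\min\{1,(2t-1)_+\},\qquad \sum_{i=1}^n(\hat\tau-\hat\pi_i)_+=D. \tag{5}$$

Let $\tilde w$ be any minimizer of it over $\mathcal W$. Smooth trimming follows the idea of [17]. Here it is used only to choose the weights, so the candidate fits and the benchmark $L_{\min}$ remain those of [12]. The minimization is still a quadratic program.

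Finally, write

$$V=\sum_{i=1}^n\frac1{\max\{\pi_i,\tau(1)\}}\le nN(1),\qquad \chi(x)=\min\Big[D^{1/2},\ \{1+h/\tau(x)\}^{1/4}\Big].$$

We impose the following conditions.

- (Condition (R.1)) The pairs $(y_i,\delta_i)$ are independent, $\delta_i$ is independent of $y_i$, and $\max_iEy_i^4\le B^4$.
- (Condition (R.2)) $1\le l\le n/2$.

Condition (R.1) combines MAR with the weakest case of the moment condition in [12], except that $B$ may depend on $n$. Condition (R.2) is much weaker than the requirement $l=O(n^{1/2})$ made there. Neither condition restricts the $\pi_i$.

**Theorem 1.** *Suppose that Conditions (R.1) and (R.2) hold. For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that each of the inequalities*

$$L(\hat w)-L_{\min}\le C_\varepsilon\,\chi(1)\big[B^2\{DN(1)+r^2V\}+\lambda\|b_*\|^2\big], \tag{6}$$

$$L(\tilde w)-L_{\min}\le C_\varepsilon\,\chi(D)\big[B^2\{N(D)+r^2V\}+\lambda\|b_*\|^2\big] \tag{7}$$

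*holds with probability at least $1-\varepsilon-\Pr(r>1/4)$. In particular, if $B=O(1)$ and $r=o_p(1)$, then:*

*(a) $\hat w$ is asymptotically optimal when $\chi(1)\lambda\to0$ and $\chi(1)\{DN(1)+r^2V\}=o_p(L_{\min})$;*

*(b) $\tilde w$ is asymptotically optimal when $\chi(D)\lambda\to0$ and $\chi(D)\{N(D)+r^2V\}=o_p(L_{\min})$.*

*If only $\max_iEy_i^2\le B^2$ is assumed, these statements hold with $\chi(\cdot)$ replaced by $D^{1/2}$.*

The secondary quantities are harmless in many situations.

- If $\lambda l=O(1)$, then $D\asymp\min(M,l)$. This holds, for example, when $h_*=O(l/n)$ and $l=O(n^{1/2})$.
- We have $1\le\chi(D)\le\chi(1)$, and $\chi(1)$ is bounded if $D$ is bounded or the $\pi_i$ are bounded away from zero. By Lemma A1, it is also bounded if $h=O(n^{-1/2})$ and $\sum_i\pi_i^{-1}=O(n)$.
- The assumptions $h=O(n^{-1/2})$ and $l=O(n^{1/2})$ of [12] give $\lambda=O(n^{-1/3})$. Since $N(1)\le n$, they also give $\chi(1)=O(n^{1/8})$. Hence $\chi(1)\lambda\to0$ for all selection probabilities.
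- If $r=O_p(n^{-1/2})$, then $r^2V=O_p(N(1))$.

For instance, suppose that $B$ and $D$ are bounded, $\lambda\to0$ and $r=O_p(n^{-1/2})$. Then the estimator of [12] is asymptotically optimal as soon as $L_{\min}/N(1)\to\infty$ in probability, however small the $\pi_i$ are.

The requirement on $L_{\min}$ can be replaced by one on a risk. Fix $c_0>0$ and define

$$\xi=\min_{w\in\mathcal W}\Big[\|\{I-P(w)\}\mu\|^2+\sum_{i:\,\pi_i\ge c_0}\{P(w)^2\}_{ii}\operatorname{Var}(H_i)\Big].$$

If all $\pi_i\ge c_0$, then $\xi$ is the oracle risk $\xi_\pi$ of [12].

**Corollary 1.** *Suppose that Conditions (R.1) and (R.2) hold with $B=O(1)$, and that the $\operatorname{Var}(y_i)$ are bounded away from zero. If $r=o_p(1)$, $\chi(1)\lambda\to0$ and*

$$\chi(1)^2\{DN(1)+r^2V\}=o_p(\xi), \tag{8}$$

*then both $\hat w$ and $\tilde w$ are asymptotically optimal.*

Corollary 1 contains Theorem 1 of [12]. Condition (C.1) there bounds the $\pi_i$ from below and gives $r=O_p(n^{-1/2})$ through the root-$n$ consistency of the maximum likelihood estimator. Thus $N(1)$, $\chi(1)$ and $r^2V$ are $O_p(1)$. Condition (C.2) bounds $B$. Conditions (C.6)–(C.8) give $\lambda\to0$ and $D\le2l=O(n^{1/2})=o(\xi_\pi)$. Conditions (C.3)–(C.5), including the restriction on $M$, are not needed.

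## 3. Sharpness of the Bounds

We next show that the leading terms in (6) and (7) are unavoidable in the worst case, even with known selection probabilities and normal errors.

**Theorem 2.** *Let $\hat\pi_i=\pi_i$, let the errors be i.i.d. standard normal, let $M=M_n\ge2$ be even, and fix $K\ge1$.*

*(a) Take any selection probabilities such that $M^2N(M)=o(n)$. For large $n$, there are $M$ candidate VCPLMs with $D\asymp M$, $\lambda\to0$ and $\chi(D)=O(1)$, and a finite set $\mathcal F_n$ of means of the form (1) with $\max_i|\mu_i|\le1$, with the following properties. Uniformly over $\mathcal F_n$, $KN(M)\le L_{\min}=O_p(N(M))$, and*

$$\liminf_{n\to\infty}\ \inf_{\check w}\ \max_{\mu\in\mathcal F_n}\Pr\{L(\check w)-L_{\min}\ge cN(M)\}\ge c.$$

*Here $c>0$ is an absolute constant, and $\check w$ ranges over all $\mathcal W$-valued functions of the observed data.*

*(b) Let $\pi_i=(i/n)^{1/\gamma}$ with $\gamma>0$ fixed, $M\le n^{1/(1+\gamma)}$ and $M^2N(1)=o(n)$. For large $n$, there are $M$ candidate VCPLMs with $D\asymp M$, $\lambda\to0$ and $\chi(1)=O(1)$, and a mean of the form (1) with $\max_i|\mu_i|\le1$, such that $KMN(1)\le L_{\min}=O_p(MN(1))$ and*

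$$\liminf_{n\to\infty}\Pr\{L(\hat w)-L_{\min}\ge cMN(1)\}\ge c.$$

*Here $c>0$ depends only on $\gamma$.*

Consider problems with known selection probabilities, bounded $B$ and $\chi(D)$, $D\asymp M$ and $\lambda\to0$, with $M$ as in part (a). For this class, Theorems 1 and 2 identify $N(M)$ as the exact worst-case threshold. The tapered criterion is asymptotically optimal whenever $L_{\min}/N(M)\to\infty$ in probability. No weight choice can guarantee optimality when $L_{\min}$ is only of order $N(M)$, however large the constant.

In the example of part (b), (3) gives $MN(1)/N(D)\asymp M^{1/(1+\gamma)}$. If $M\to\infty$, the tapered criterion is therefore asymptotically optimal there, while the criterion of [12] is not.

## 4. Conclusions

Optimal model averaging with missing responses does not require selection probabilities bounded away from zero. When the leverage and estimation terms of Theorem 1 are negligible and $M^2N(M)=o(n)$, the worst-case cost of choosing the weights is of order $N(M)$, and the tapered criterion attains it.

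Two questions remain open. First, we do not know whether the factor $\chi(D)$ can be removed when it diverges. Second, we make no sharpness claim for $M$ outside the ranges in Theorem 2. In particular, we have not extended the large-$M$ bounds or the exponential tail bounds of [7] to the present setting.

## Appendix A

For a vector $z$ and an index set $S$, let $z_S$ be $z$ with the coordinates outside $S$ set to zero. Let $1_S$ be the indicator vector of $S$, let $\pi(S)=\sum_{i\in S}\pi_i$, and let $\odot$ denote the coordinatewise product. The letter $C$ denotes absolute constants. We use repeatedly that $\max(h,l/n)\le\lambda\le1$ and $1\le D\le2l\le n$.

**Lemma A1.** *For $1\le x\le n$, the functions $\tau$ and $N$ are nondecreasing, and $\min_i\pi_i\le\tau(x)\le2$. With $\bar N(x)=\max\{|S|:\pi(S)\le x\}$,*

$$\bar N(x)/2\le N(x)\le\bar N(x)+1,\qquad N(x)\le\tfrac12\Big(x\sum_i\pi_i^{-1}\Big)^{1/2}.$$

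**Proof of Lemma A1.** Monotonicity is clear from (2). Since $x=\max_S\sum_{i\in S}\{\tau(x)-\pi_i\}$,

$$\tau(x)=\min_{S\ne\emptyset}\frac{x+\pi(S)}{|S|},\qquad N(x)=\max_{S\neq\emptyset}\frac{x|S|}{x+\pi(S)}.$$

This gives the bounds on $\tau$ and the lower bound on $N$. If $|S|>\bar N(x)$, the average of the $\pi_i$ over $S$ exceeds $x/\{\bar N(x)+1\}$, which gives $N(x)\le\bar N(x)+1$. The last bound follows from $\pi(S)\ge|S|^2/\sum_i\pi_i^{-1}$ and the arithmetic–geometric mean inequality. □

The next lemma bounds the noise in the criterion by realized quantities, so that no concentration of the loss around the risk is required. It uses the standard device of decoupling by a random subset ([19], Section 6.1).

**Lemma A2.** *Let $e$ have independent centered coordinates with $Ee_i^2\le v$ and $Ee_i^4\le16v^3$. Fix $f\in\mathbb R^n$ and $a\in[0,1]^n$, and let $\mathcal U=\operatorname{span}\{\mu,P_{(1)}f,\dots,P_{(M)}f\}$. For $\zeta\in\mathcal U$ and $A=\sum_mc_mP_{(m)}$ with $\sum_m|c_m|\le2$, put*

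$$W=\sum_i(A^2)_{ii}e_i^2,\qquad T^2=\|\zeta\|^2+\|Ae\|^2+W.$$

*There are random variables $\Gamma_1,\Gamma_2\ge0$ with*

$$E\Gamma_1\le3Dv,\qquad E\Gamma_2\le CDv\min\{D,(1+hv)^{1/2}\},$$

*such that, simultaneously for all such $\zeta$ and $A$,*

$$\Big|(a\odot e)'\zeta+\sum_{i\ne j}a_iA_{ij}e_ie_j\Big|\le C\Gamma_1^{1/2}T, \tag{A1}$$

$$T^2+\|A(a\odot e)\|^2\le C\{\|\zeta+Ae\|^2+\Gamma_2\}. \tag{A2}$$

*Without the fourth moment assumption, the same holds with $E\Gamma_2\le CD^2v$.*

**Proof of Lemma A2.** Let $E_J$ denote the average over all subsets $J$ of $\{1,\dots,n\}$. Let $\Pi_J$ be the orthogonal projection onto $\mathcal U+\operatorname{span}\{P_{(m)}e_{J^c}:m\le M\}$. It has rank at most $3D$ and is independent of $e_J$. Define

$$\Gamma_1=E_J\|\Pi_J(a\odot e_J)\|^2,\qquad \Gamma(e)=E_J\max_m\|\Pi_JP_{(m)}e_J\|^2,$$

and $\Gamma_2=\Gamma(e)+\Gamma(a\odot e)$, where the second term uses the projections built from $a\odot e$. Conditioning on $e_{J^c}$ gives $E\Gamma_1\le3Dv$.

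If $l\le M$, then $\|\Pi_JP_{(m)}e_J\|\le\|P_*e_J\|$ gives $E\Gamma(e)\le lv\le Dv$.

If $l>M$, then $M\le D$. Fix $J$, condition on $e_{J^c}$, and set $\Psi_m=P_{(m)}\Pi_JP_{(m)}$. We have $0\le\Psi_{m,ii}\le h$ and $\operatorname{tr}\Psi_m^2\le\operatorname{tr}\Psi_m\le3D$. Hence $e_J'\Psi_me_J$ has mean at most $3Dv$ and variance at most

$$16v^3\sum_i\Psi_{m,ii}^2+2v^2\operatorname{tr}\Psi_m^2\le48Dv^2(1+hv).$$

The expected maximum over $m$ is at most the sum of the means, which is at most $3MDv$. It is also at most the largest mean plus the square root of the sum of the variances, which is at most $3Dv+\{48MDv^2(1+hv)\}^{1/2}$. The same argument applies to $a\odot e$. This proves both bounds on $E\Gamma_2$.

The rest of the proof is deterministic. Expanding the square gives $E_J\|Ae_{J^c}\|^2=(\|Ae\|^2+W)/4$. The expression inside the absolute value in (A1) equals

$$E_J\big[(a\odot e_J)'(2\zeta+4Ae_{J^c})\big].$$

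The second factor lies in the range of $\Pi_J$, and its squared norm has average at most $8T^2$. The Cauchy–Schwarz inequality gives (A1).

Similarly,

$$\big|\|\zeta+Ae\|^2-\|\zeta\|^2-W\big|=4\big|E_J[(Ae_J)'(\zeta+Ae_{J^c})]\big|\le12\,\Gamma(e)^{1/2}T, \tag{A3}$$

because $\|\Pi_JAe_J\|\le2\max_m\|\Pi_JP_{(m)}e_J\|$ and $E_J\|\zeta+Ae_{J^c}\|^2\le2T^2$. Therefore

$$T^2\le3(\|\zeta\|^2+W)+2\|\zeta+Ae\|^2\le5\|\zeta+Ae\|^2+36\,\Gamma(e)^{1/2}T,$$

which yields the bound on $T^2$ in (A2). Finally, apply (A3) with $\zeta=0$ and with $a\odot e$ in place of $e$. This substitution can only decrease $W$, so $\|A(a\odot e)\|^2\le C\{W+\Gamma(a\odot e)\}$. Since $W\le T^2$, (A2) follows. □

**Proof of Theorem 1.** By scaling, assume $B=1$, so that $|\mu_i|\le1$. We treat both criteria together. Let $(\check w,x)=(\hat w,1)$ for (6) and $(\check w,x)=(\tilde w,D)$ for (7). Write $\tau=\tau(x)$, $\chi=\chi(x)$ and

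$$\rho=D/\tau+r^2V+\lambda\|b_*\|^2.$$

In both cases we must show that $L(\check w)-L_{\min}\le C_\varepsilon\chi\rho$.

*Step 1: Separating the small selection probabilities.* Put $\theta=\varepsilon/4$,

$$S=\{i:\pi_i<\theta\tau\},\qquad S_0=\{i:\pi_i<\theta\tau(1)\}\subseteq S.$$

By (2), $|S|\le2N(x)\le2D/\tau$ and $\pi(S_0)\le2N(1)\theta\tau(1)=\varepsilon/2$. Hence, with probability at least $1-\varepsilon/2$, no unit in $S_0$ responds.

Let $a=1_{S^c}$ for (6), and let $a_i=\phi(\pi_i/\tau)$ for (7). In both cases $a$ vanishes on $S$. Using $1-\phi(t)\le2(1-t)_+$ in the second case, we also have $\sum_i(1-a_i)^2\le2D/\tau$.

Put $e=(H-\mu)_{S^c}$ and $f=H-e$. Then $f$ depends only on $H_S$ and is independent of $e$. The moment assumptions of Lemma A2 hold with $v=1/(\theta\tau)$, and we apply that lemma conditionally on $f$.

Let $\Omega=\sum_iP_{*,ii}e_i^2$. The means of $\Omega$ and $\|P_*(a\odot e)\|^2$ are at most $lv$, and the means of $\|e\|^2$ and $\|H_{S_0^c}\|^2$ are at most $V/\theta$. Recall that $\lambda l\le D$. By Markov's inequality, with probability at least $1-\varepsilon$, no unit in $S_0$ responds and

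$$\begin{gathered}\Gamma_1+\lambda\Omega+\lambda\|P_*(a\odot e)\|^2\le C_\varepsilon D/\tau,\\ \Gamma_2\le C_\varepsilon\chi^2D/\tau,\qquad \|H\|^2+\|e\|^2\le C_\varepsilon V.\end{gathered} \tag{A4}$$

From now on we work on this event, intersected with $\{r\le1/4\}$.

*Step 2: The estimated probabilities.* The vector $\Delta=\hat H-H$ satisfies $\|\Delta\|\le2r\|H\|$. We claim that

$$\hat a_i\hat H_i=0\quad(i\in S),\qquad |\hat a_i-a_i|\le4r\quad(i\notin S). \tag{A5}$$

For (6), this holds because $S=S_0$. For (7), comparison of (2) and (5) gives $|\log(\hat\tau/\tau)|\le r$. Thus, for $i\in S$, we have $\hat\pi_i/\hat\tau\le\exp(1/2)/4<1/2$ and $\hat a_i=0$. The second claim follows because $t\mapsto\phi(\exp t)$ is 2-Lipschitz.

By (A5), $\|\tilde H-a\odot H\|\le6r\|H\|$. Since $a\odot H=a\odot\mu+a\odot e$, we can write

$$\tilde H=\mu+a\odot e+g,\qquad \|g\|^2+\|\Delta\|^2\le C_\varepsilon\rho. \tag{A6}$$

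*Step 3: The basic inequality.* Let $w^*$ minimize $L$, and put $A=P(\check w)-P(w^*)$ and $\nu=\|A\hat H\|$. Define

$$\operatorname{pen}(A)=\kappa\sum_i\hat a_iA_{ii}\{\hat H_i-(P_*\tilde H)_i\}^2.$$

As in [5,7], we use the curvature of the criterion. Since $\mathcal C(w)$ is $\|P(w)\hat H\|^2$ plus an affine function of $w$, the first-order condition at $\check w$ gives $\mathcal C(w^*)-\mathcal C(\check w)\ge\nu^2$. Therefore

$$L(\check w)-L_{\min}\le-\nu^2+2\{(\tilde H-\mu)'A\hat H-\operatorname{pen}(A)\}. \tag{A7}$$

Take $\zeta=Af$ in Lemma A2, so that $\zeta+Ae=A\hat H-A\Delta$. The operator norm of $A$ is at most one. Thus (A2), (A4) and (A6) give

$$T+\|A(a\odot e)\|\le C_\varepsilon(\nu+\chi\rho^{1/2}). \tag{A8}$$

Since $\hat H=f+e+\Delta$,

$$(\tilde H-\mu)'A\hat H-\sum_ia_iA_{ii}e_i^2=g'A\hat H+(a\odot e)'A\Delta+\Big\{(a\odot e)'\zeta+\sum_{i\ne j}a_iA_{ij}e_ie_j\Big\}.$$

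By (A1), (A4), (A6) and (A8), it follows that

$$\Big|(\tilde H-\mu)'A\hat H-\sum_ia_iA_{ii}e_i^2\Big|\le C_\varepsilon\rho^{1/2}(\nu+\chi\rho^{1/2}). \tag{A9}$$

*Step 4: The penalty cancels the diagonal sum.* By (A5), replacing $\hat H$ by $\hat H_{S^c}$ does not change $\operatorname{pen}(A)$. We have $\hat H_{S^c}-P_*\tilde H=e+d$, where

$$d=b_*-\mu_S+\Delta_{S^c}-P_*(a\odot e)-P_*g.$$

By (A4), (A6) and the bound on $|S|$, $\lambda\|d\|^2\le C_\varepsilon\rho$. Now

$$\operatorname{pen}(A)-\sum_ia_iA_{ii}e_i^2=\sum_i(\kappa\hat a_i-a_i)A_{ii}e_i^2+2\kappa\sum_i\hat a_iA_{ii}e_id_i+\kappa\sum_i\hat a_iA_{ii}d_i^2. \tag{A10}$$

We use $\kappa\le2$, $\kappa-1\le2\lambda$ and $|A_{ii}|\le h$. We also use $|A_{ii}|\le\{P_{*,ii}(A^2)_{ii}\}^{1/2}$, which follows from $A=P_*A$.

Since $e$ vanishes on $S$, the first sum on the right of (A10) is at most $(2\lambda+4r)(\Omega W)^{1/2}$ in absolute value. By (A4) and $\Omega\le\|e\|^2$, this is at most $C_\varepsilon\rho^{1/2}T$. The third term is at most $2\lambda\|d\|^2\le C_\varepsilon\rho$ in absolute value.

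For the second term, split the indices according to whether $P_{*,ii}\le\lambda$. If $P_{*,ii}>\lambda$, then $\lambda<h_*$, so $|A_{ii}|\le h\le\lambda^{3/2}\le\lambda P_{*,ii}^{1/2}$. Hence

$$\sum_i|A_{ii}e_id_i|\le(\lambda W)^{1/2}\|d\|+\lambda\Omega^{1/2}\|d\|\le C_\varepsilon(\rho^{1/2}T+\rho).$$

Combining these bounds with (A7)–(A9) and $\chi\ge1$, we obtain

$$L(\check w)-L_{\min}\le-\nu^2+C_\varepsilon\rho^{1/2}\nu+C_\varepsilon\chi\rho\le C_\varepsilon'\chi\rho.$$

This proves (6) and (7). Statements (a) and (b) follow because $\|b_*\|^2\le L_{\min}$ and $\varepsilon$ is arbitrary. Fourth moments entered only through $E\Gamma_2$, so the final assertion follows from the last sentence of Lemma A2. □

**Proof of Corollary 1.** Since $1\le\chi(D)\le\chi(1)$ and $N(D)\le DN(1)$, it suffices to show that $L_{\min}\ge c\xi$ with probability tending to one, for some $c>0$. Put $b(w)=\sum_mw_m(I-P_{(m)})\mu$ and

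$$F(w,\bar w)=b(w)'b(\bar w)+\sum_{i:\,\pi_i\ge c_0}\{P(w)P(\bar w)\}_{ii}(H_i-\mu_i)^2.$$

This is a positive semidefinite symmetric bilinear form, and $\xi=\min_{w\in\mathcal W}EF(w,w)$.

Work on the event used to prove (6), with $B=1$ and $\varepsilon\le2c_0$. Then $S$ contains no unit with $\pi_i\ge c_0$, and $f=\mu_{S^c}$. Apply (A2) with $A=P(w)$ and $\zeta=P(w)f-\mu$. We have

$$\|\zeta+b(w)\|^2\le|S|,\qquad \|\zeta+Ae\|\le L(w)^{1/2}+\|\Delta\|.$$

Hence, for all $w\in\mathcal W$,

$$F(w,w)\le CL(w)+C_\varepsilon\chi(1)^2\{DN(1)+r^2V\}.$$

By (8), and since $\varepsilon$ is arbitrarily small, it remains to show that $\min_wF(w,w)\ge\{1-o_p(1)\}\xi$. Note that $D=o(\xi)$, because $N(1)\ge1/2$.

If $l\le M$, the variance part of $EF(w,w)$ is $O(l)=o(\xi)$ uniformly in $w$. Thus $F(w,w)\ge\|b(w)\|^2\ge\{1-o(1)\}\xi$.

If $l>M$, let $\bar w$ attain $\xi$, and let $w^0_m$ be the $m$th vertex of $\mathcal W$. The first-order condition gives $EF(w_m^0,\bar w)\ge\xi$ for every $m$. Moreover, $\{P_{(m)}P(\bar w)\}_{ii}^2\le\{P(\bar w)^2\}_{ii}$, and $E(H_i-\mu_i)^4=O(\operatorname{Var}H_i)$ uniformly over the units with $\pi_i\ge c_0$. Therefore $\operatorname{Var}F(w_m^0,\bar w)=O(\xi)$ uniformly in $m$, and

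$$\max_m|F(w_m^0,\bar w)-EF(w_m^0,\bar w)|=O_p\{(M\xi)^{1/2}\}=o_p(\xi).$$

By linearity, $F(w,\bar w)\ge\{1-o_p(1)\}\xi$ uniformly in $w$, and $F(\bar w,\bar w)=\{1+o_p(1)\}\xi$. The inequality $F(w,w)\ge F(w,\bar w)^2/F(\bar w,\bar w)$ finishes the proof. □

**Proof of Theorem 2.** Write $M=2k$, and order the units so that $\pi_1\le\dots\le\pi_n$. Split the first $ks$ units into blocks $S_1,\dots,S_k$ of size $s$, with union $S$. The block size $s$ and a scale $\Lambda$ are chosen as follows.

- For (a), let $\Lambda=N(M)$ and $s=\lfloor2/\tau(M)\rfloor$, so that $\Lambda/2\le ks\le\Lambda$. By (2), at least $\Lambda$ units have $\pi_i<\tau(M)$, so $\pi(S_j)\le2$. For large $n$, all $i>n/2$ satisfy $\pi_i\ge\tau(M)/2\ge1/(2s)$, since otherwise $\Lambda\ge n/4$.
- For (b), let $\Lambda=MN(1)$, $N_0=n^{1/(1+\gamma)}$ and $s=\lfloor N_0/k\rfloor$. Then $N_0/2\le ks\le N_0$ and $k^2s\asymp\Lambda$. We have $\pi_i\le1/N_0$ on $S$, and $\pi(S)$ lies between a positive constant and one. Also, $\pi_i\ge2^{-1/\gamma}$ for $i>n/2$.

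In both cases,

$$\Lambda=o(n),\qquad k^2s=o(n),\qquad k^4s^2/n=o(\Lambda),\qquad \max_{i>n/2}\pi_i^{-1}=O(s). \tag{A11}$$

*The models.* Choose disjoint sets $G_1,G_2,G_3$ of size $n_0=\lfloor n/6\rfloor$ among the units $i>n/2$. Candidate $(j,\pm)$ has the linear covariate

$$x_{j,\pm}=1_{G_1}\pm k1_{S_j}$$

and the varying-coefficient covariate $1_{G_2}$. Use a fixed spline basis, with the $u_i$ equally spaced in $[0,1]$ for $i\in G_2$. The projection $Q$ onto the spline part is supported on $G_2$ and has fixed rank. Its diagonal entries are $O(1/n)$, because the normalized Gram matrix of the basis has a positive definite limit. We have

$$P_{(j,\pm)}=Q+x_{j,\pm}x_{j,\pm}'/(n_0+k^2s).$$

Thus $l=k+1+\operatorname{rank}Q$, $D\asymp M$, $h=O(k^2/n)$ and $\lambda\to0$. In (a), the monotonicity in Lemma A1 gives $\tau(D)\asymp\tau(M)$, so $h/\tau(D)=O(k^2s/n)\to0$. In (b), $h/\tau(1)=O(M^2N(1)/n)\to0$. This proves the claims about $\chi$.

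The means are

$$\mu=1_{G_1}+\sum_{j=1}^k\omega_j1_{S_j}+(K\Lambda/n_0)^{1/2}1_{G_3},$$

with $\omega\in\{-1,1\}^k$ in (a) and $\omega=0$ in (b). They have the form (1), where $1_{G_3}$ is a covariate omitted from all candidates. The $\pi_i$ may be regarded as a further covariate with coefficient zero. All fits vanish on $G_3$, so $L_{\min}\ge K\Lambda$.

*The loss.* All stochastic orders below are uniform in $w$ and $\omega$. Let $\bar H$ be the average of $H_i$ over $G_1$, and let $Y_j=\sum_{i\in S_j}H_i$. The fitted linear coefficients are

$$\hat\beta_{j,\pm}=\frac{n_0\bar H\pm kY_j}{n_0+k^2s}.$$

We have $\bar H-1=O_p\{(s/n)^{1/2}\}$. Since $E|H_i|=E|y_i|$, we also have $\sum_{i\in S}|H_i|=O_p(ks)$. Hence

$$\max_{j,\pm}|\hat\beta_{j,\pm}-\bar H|=O_p(k^2s/n). \tag{A12}$$

Put $t_j(w)=k(w_{j,+}-w_{j,-})$. By (A11) and (A12), the distance between $P(w)H$ and $QH+\bar H1_{G_1}+\sum_jt_j(w)1_{S_j}$ is $O_p(k^2s/n^{1/2})=o_p(\Lambda^{1/2})$. Consequently,

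$$L(w)^{1/2}=\Big[U+s\sum_j\{t_j(w)-\omega_j\}^2\Big]^{1/2}+o_p(\Lambda^{1/2}), \tag{A13}$$

where $U=K\Lambda+\|QH\|^2+n_0(\bar H-1)^2=O_p(\Lambda)$ does not depend on $w$. In both cases some $w\in\mathcal W$ satisfies $t(w)=\omega$. Thus $L_{\min}=U+o_p(\Lambda)$.

*Part (a).* We use a hypercube argument of the kind standard in aggregation and nonparametric estimation [20,21]. If two sign vectors differ only in coordinate $j$, the corresponding laws $\mathbb P$ and $\mathbb Q$ of the observed data have Kullback–Leibler divergence $2\pi(S_j)\le4$. The Bretagnolle–Huber inequality ([21], Lemma 2.6) states that

$$\mathbb P(\mathcal E)+\mathbb Q(\mathcal E^c)\ge\tfrac12\exp\{-\mathrm{KL}(\mathbb P,\mathbb Q)\}$$

for every event $\mathcal E$. Under the uniform prior on $\omega$, any rule therefore satisfies $\Pr\{t_j(\check w)\omega_j\le0\}\ge p$ for each $j$, where $p=\exp(-4)/4$.

The proportion of such indices $j$ has mean at least $p$. Hence, for some $\omega$, it is at least $p/2$ with probability at least $p/2$. On that event,

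$$s\sum_j\{t_j(\check w)-\omega_j\}^2\ge pks/2\ge p\Lambda/4.$$

By (A13), $L(\check w)-L_{\min}\ge p\Lambda/4-o_p(\Lambda)$ on the same event. This proves (a) with $c=p/8$.

*Part (b).* Up to terms free of $w$, the criterion of [12] equals

$$L(w)-2(H-\mu)'P(w)H+2\operatorname{pen}\{P(w)\}.$$

We examine these three terms in turn. Since $s\sum_jt_j(w)^2\le k^2s=O(\Lambda)$, (A13) gives

$$L(w)=U+s\sum_jt_j(w)^2+o_p(\Lambda).$$

Next, $(H-\mu)'x_{j,\pm}=n_0(\bar H-1)\pm kY_j$, where now $n_0(\bar H-1)=O_p(n^{1/2})$ and $k\max_j|Y_j|=O_p(\Lambda)$. By (A12), $(H-\mu)'P(w)H$ equals $\sum_jt_j(w)Y_j+o_p(\Lambda)$ plus a term free of $w$.

Finally, only the units in $G_1\cup S$ contribute terms to the penalty that depend on $w$. The matrix $P_*$ is block diagonal with respect to $G_1$, $S$ and the remaining units. The contribution of $G_1\cup S$ is therefore at most

$$\frac{\kappa}{n_0}\big(\|H_{G_1}\|^2+k^2\|H_S\|^2\big)=O_p(1+k^4s^2/n)=o_p(\Lambda).$$

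Thus, up to terms free of $w$,

$$\mathcal C(w)=\sum_j\{s\,t_j(w)^2-2t_j(w)Y_j\}+o_p(\Lambda). \tag{A14}$$

With probability bounded away from zero, exactly one unit in $S$ responds and its response is at least one. Suppose that this unit belongs to $S_j$. Then $Y_j\ge N_0\ge ks$, and all other block sums vanish. The sum in (A14) at any $w$ exceeds its value at the vertex $(j,+)$ by at least

$$\{k-t_j(w)\}\big[2Y_j-s\{k+t_j(w)\}\big]\ge s\{k-t_j(w)\}^2.$$

Since $\hat w$ minimizes $\mathcal C$, we obtain $t_j(\hat w)=k\{1-o_p(1)\}$ on this event. Hence $L(\hat w)-L_{\min}\ge k^2s\{1-o_p(1)\}$ there. As $k^2s\asymp MN(1)$, part (b) follows. □
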